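# Exact Additive Approximation Thresholds for Stackelberg Games with Capped Incentives

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Incentive Games of Blum, Haghtalab, Hajiaghayi and Seddighin, a leader spreads one unit of tax over $n$ elements and a follower chooses a set from an exponentially large family. The leader may also offer an incentive of up to $1$ on any set. Blum et al. compute a Stackelberg equilibrium in polynomial time, given a linear optimization oracle for the family.

We determine how much of this result survives when incentives are capped at a constant $\delta<1$. With the same oracle, the leader's optimal payoff can be approximated in polynomial time to additive error $(1-\delta)/2+\epsilon$. Achieving error $(1-\delta)/2-\epsilon$ is NP-hard, and takes $2^{\Omega(n)}$ queries if the oracle is a black box. The lower bound includes $\delta=0$, where the game is strategically zero-sum and a Nash equilibrium is easy to compute.

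We also find the threshold, for every cap, when the leader cares only about net tax revenue. It equals $1/\mathrm e$ at $\delta=0$ and $(1-\delta)^2/4$ for $\delta\ge 1/4$.

## 1 Introduction

In a Stackelberg game, a leader commits to a mixed strategy and a follower best responds. An optimal commitment can be found by solving one linear program for each action of the follower [CS06]. This is too slow when the follower chooses among exponentially many paths, matchings or bundles. In zero-sum games, an oracle that optimizes linear functions over these actions often removes the difficulty.

Blum, Haghtalab, Hajiaghayi and Seddighin [BHHS19] asked whether such an oracle also suffices in general-sum games. Their Permuted Matching game, which is APX-hard, shows that it need not. Their positive result is for Incentive Games. There the leader picks a distribution $x$ on a set $E$ and incentives $V_S\in[0,1]$, and the follower picks $S$ from a family $\mathcal S\subseteq 2^E$. The payoffs are

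$$\mathsf U_L=\sum_{e\in S}x_e-V_S+\sum_{e\in E}C_ex_e,\qquad \mathsf U_F=\sum_{e\in S}(c_e-x_e)+V_S. \tag{1}$$

One may read $x$ as taxes on individual investments and $V_S$ as tax relief on a package. Given the oracle, an exact equilibrium can be computed in polynomial time [BHHS19, Theorem 1].

That algorithm may have to refund nearly the whole unit of tax. It is natural to ask whether this much freedom is necessary, or whether the theorem extends to leaders who can offer less relief or none. Blum et al. also give a game in which incentives raise the leader's payoff from $0.6$ to $0.8$, and one may ask how large this gain can be. We answer both questions.

### 1.1 Our Results and Contributions

Let $\mathsf{Opt}_\delta$ be the leader's equilibrium payoff when every incentive must lie in $[0,\delta]$. Adding a constant to all $C_e$ only shifts the leader's payoff, so we assume $\max_e C_e=0$. Then $\mathsf{Opt}_\delta\in[0,1]$, and we measure error additively. All our algorithms use a linear optimization oracle for $\mathcal S$.

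**Capped Incentive Games.** In Section 3 we show that, unless P = NP, the approximation threshold is exactly

$$\frac{1-\delta}{2}.$$

For fixed $\delta<1$ and $\epsilon>0$, it is NP-hard to distinguish $\mathsf{Opt}_\delta=0$ from $\mathsf{Opt}_\delta\ge(1-\delta)/2-\epsilon$, even when the oracle runs in polynomial time. With a black-box oracle, exponentially many queries are needed (Theorem 2). Conversely, error $(1-\delta)/2+\epsilon$ is achievable in polynomial time (Theorem 3). So the incentive range $[0,1]$ of Blum et al. cannot be shortened by any constant.

At $\delta=0$, the game (1) has the same best responses as the zero-sum game with payoff $\sum_{e\in S}(x_e-c_e)+\sum_eC_ex_e$. It is thus strategically zero-sum [MV78], and the ellipsoid method finds a Nash equilibrium. Even so, it is NP-hard to find a commitment with positive payoff when one with payoff nearly $1/2$ exists.

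The algorithm needs a new relaxation, because the uncapped optimum can exceed $\mathsf{Opt}_\delta$ by almost $1-\delta$. We solve one linear program for each element of $E$, and round by lowering taxes at element-dependent rates.

**Taxation Games.** In Section 4 we consider $C=0$, the case of the motivating application and the example in [BHHS19]. Here the threshold is exactly

$$g(\delta)=\sup_{k\in\{1,2,\dots\},\ 0\le\rho\le1}\ k\left(\rho-(\rho+\delta)\rho^{1/k}\right) \tag{2}$$

(Theorems 5 and 6). Among such games with $E\notin\mathcal S$, the same number is the supremum of $\mathsf{Opt}_1-\mathsf{Opt}_\delta$. In this class, the gain of $0.2$ found by Blum et al. can therefore be raised arbitrarily close to $g(0)=1/\mathrm e$, and no further.

These thresholds are worst cases over all families with an oracle. Our hard families are built from partition and transversal matroids. We do not determine the thresholds for particular families such as $s$–$t$ paths.

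### 1.2 Related Work

**Commitment with payments.** In explicitly given two-player games, an optimal commitment to a strategy and to payments can be found by linear programming [GS15, SO24]. These methods enumerate the follower's actions. The closest work to ours is [BHHS19], which solves the case $\delta=1$. We know of no earlier approximation threshold for a smaller cap.

**Stackelberg pricing.** With $C=0$, no incentives and no bound on the total tax, (1) becomes a pricing problem. Logarithmic approximations are known [RSM05, BBM08, BHK12]. Böhnlein, Kratsch and Schaudt [BKS21] extend the revenue guarantee to more general followers, and prove that deciding whether it can be exceeded is NP-hard.

Our algorithm in Section 4 adapts the single-price idea of [BBM08, BHK12], and our example there is a variant of their equal-revenue instances. The constant $1/\mathrm e$ comes from the same calculation as in minimax-regret pricing [BS08]. Lowering all prices by a common factor to control a buyer's response is a device attributed to Nisan (see [CHK07]). The rounding in Section 3 is a non-uniform version of it.

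**Existing hardness results.** Unrestricted bilevel linear programs are hard to approximate [J85], so the interest lies in structured games. Korzhyk, Conitzer and Parr [KCP11] give security games in which Nash equilibria are easy and Stackelberg equilibria are NP-hard. Constant-factor hardness is known for Permuted Matching [BHHS19] and shortest-path pricing [BCKLN10]. Caragiannis et al. [CKRSS26] give additive upper and lower bounds, a constant factor apart, for an assignment game.

Our reductions use two standard tools: list decoding of Label Cover (see [AL96]), and hiding a random set from an oracle (as in [SF11]).

## 2 Preliminaries

Let $n=|E|$, let $\mathcal S$ be nonempty, and let all numerical inputs be rational. We write $\Delta(E)$ for the distributions on $E$, $\mathbf 1_e$ for the point mass at $e$, and $x(S)=\sum_{e\in S}x_e$. The *oracle* takes $w\in\mathbb Q^E$ and returns a set $S\in\mathcal S$ minimizing $w(S)$. As in [BHHS19], the leader lists polynomially many nonzero incentives, and the follower breaks ties in the leader's favor.

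It is convenient to work with costs. Put $\ell_e=-c_e$ and $\gamma_e=-C_e$, so that $\min_e\gamma_e=0$. For $x\ge0$ define

$$\mathsf{cost}_x(S)=\ell(S)+x(S),\qquad d(x)=\min_{S\in\mathcal S}\mathsf{cost}_x(S),\qquad \mathsf{reg}(x,S)=\mathsf{cost}_x(S)-d(x).$$

A *best response to $x$* is a set with $\mathsf{reg}(x,S)=0$. The pair $(x,S)$ is *$\delta$-feasible* if $\mathsf{reg}(x,S)\le\delta$. Its *value* is

$$\mathsf{val}(x,S)=x(S)-\mathsf{reg}(x,S)-\gamma\cdot x=d(x)-\ell(S)-\gamma\cdot x .$$

Part (a) of the next observation is essentially Lemma 2 of [BHHS19].

**Observation 1.**

(a) $\mathsf{Opt}_\delta$ is the largest value of a $\delta$-feasible pair with $x\in\Delta(E)$. Each such pair gives a strategy whose payoff is at least its value.

(b) $0\le\mathsf{Opt}_0\le\mathsf{Opt}_\delta\le1$, and one oracle call finds a $0$-feasible pair of nonnegative value.

(c) The payoff of a given strategy $(x,V)$ can be computed with one oracle call.

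*Proof.* (a) Incentives are nonnegative, so the follower chooses $S$ only if $V_S\ge\mathsf{reg}(x,S)$. Conversely, offering exactly this amount on $S$ and nothing elsewhere makes $S$ optimal for the follower.

(b) Every value is at most $x(S)\le1$. For a nonnegative value, take $x=\mathbf 1_e$ with $\gamma_e=0$ and any best response.

(c) The two payoffs sum to $-\ell(S)-\gamma\cdot x$, so ties are broken toward smaller $\ell(S)$. It suffices to compare the sets listed in $V$ with a best response to $x$ of least $\ell(S)$. The oracle finds the latter from the weights $x+(1+\zeta)\ell$, for a sufficiently small $\zeta>0$ of polynomial bit length. ∎

By (c), hardness of distinguishing two values of $\mathsf{Opt}_\delta$ implies hardness of finding a strategy whose error is smaller than their difference. The oracle also separates over constraints that bound $d(x)$ below by an affine function. Linear programs with such constraints can therefore be solved in polynomial time [GLS81].

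## 3 Capped Incentive Games

We prove the lower bound in Section 3.1 and give the matching algorithm in Section 3.2.

### 3.1 Hardness of approximation

We begin with an auxiliary problem. Let $\Lambda=[N]\times\Sigma$ for a finite alphabet $\Sigma$. A *partial labeling* is a subset of $\Lambda$ with at most one pair $(i,a)$ for each $i$. It is a *full labeling* if it has size $N$. Let $\mathcal P$ be the family of partial labelings.

> **Uncovered Labeling**
>
> *Input:* A nonempty family $\mathcal D\subseteq2^\Lambda$.
>
> *Task:* Distinguish the following cases.
>
> - $\mathcal D$ is *covering*: $\mathcal P\subseteq\mathcal D$.
> - $\mathcal D$ is *$\epsilon$-avoidable*: some full labeling $A$ has $|A\cap D|\le\epsilon N$ for all $D\in\mathcal D$.

**Lemma 1.** *Fix $\epsilon\in(0,1)$. Each of the following holds with an alphabet of constant size.*

*(a) Uncovered Labeling is NP-hard when $N\ge1/\epsilon$ and $\mathcal D$ consists of the independent sets of a transversal matroid, given by its bipartite graph.*

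*(b) For every $N$ there is a random family $\mathcal D\subseteq\mathcal P$ that is always $\epsilon$-avoidable and contains each fixed $D\in\mathcal P$ with probability $1-2^{-\Omega(N)}$.*

In (a), linear optimization over $\mathcal D$ is a weighted bipartite matching problem. We first derive the theorem and then prove the lemma.

**Theorem 2.** *Fix a rational $\delta\in[0,1)$ and $\epsilon>0$. It is NP-hard to distinguish $\mathsf{Opt}_\delta=0$ from $\mathsf{Opt}_\delta\ge(1-\delta)/2-\epsilon$, on a class of games whose oracle runs in polynomial time. If $\mathcal S$ is accessible only through the oracle, any randomized algorithm that distinguishes these cases with probability $2/3$ needs $2^{\Omega(n)}$ queries.*

*Proof.* It suffices to prove the statement with $2\epsilon$ in place of $\epsilon$, for rational $\epsilon\in(0,1)$. Given $\mathcal D$, let $E=\Lambda\cup\{h\}$ and

$$\mathcal S(\mathcal D)=\{\Lambda\setminus D: D\in\mathcal D\}\ \cup\ \{\{h\}\cup(\Lambda\setminus D):D\in\mathcal D\cup\mathcal P\}.$$

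Put $\kappa=(1-\delta)\epsilon$. The element $h$ has $\gamma_h=0$ and follower reward $c_h=1-\delta-\kappa$. Each $e\in\Lambda$ has $\gamma_e=1/\epsilon$ and $c_e=0$. The oracle needs one linear optimization over $\mathcal D$ and one over $\mathcal P$.

*Suppose $\mathcal D$ is covering.* Let $(x,S)$ be $\delta$-feasible and put $\mu=x(\Lambda)$. If $h\notin S$, the value is at most $\mu-\mu/\epsilon\le0$.

If $h\in S$, then $S\setminus\{h\}$ is also available to the follower. Hence $x_h-c_h\le\delta$, which says $\mu\ge\kappa$. The same set shows that $d(x)\le\mu$. Therefore

$$\mathsf{val}(x,S)\le\mu+c_h-\mu/\epsilon\le c_h-(1/\epsilon-1)\kappa=0.$$

Thus $\mathsf{Opt}_\delta=0$.

*Suppose $\mathcal D$ is $\epsilon$-avoidable,* with witness $A$. Let $x$ spread mass $\eta=\kappa/(2-\epsilon)$ uniformly on $A$ and put the rest on $h$. The set $S=\{h\}\cup(\Lambda\setminus A)$ costs

$$1-\eta-c_h=\delta+(1-\epsilon)\eta,$$

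and no set containing $h$ costs less. Every set without $h$ costs at least $(1-\epsilon)\eta$. So $d(x)\ge(1-\epsilon)\eta$, the pair $(x,S)$ is $\delta$-feasible, and

$$\mathsf{val}(x,S)\ge c_h-\frac\eta\epsilon=(1-\delta)\left(1-\epsilon-\frac1{2-\epsilon}\right)\ge\frac{1-\delta}2-2\epsilon .$$

NP-hardness now follows from Lemma 1(a).

For the query bound, let the oracle return the lexicographically first minimizer. Compare the game $\mathcal S(\mathcal P)$ with $\mathcal S(\mathcal D)$, where $\mathcal D$ is the random family of Lemma 1(b). Since $\mathcal S(\mathcal D)\subseteq\mathcal S(\mathcal P)$, an answer for $\mathcal S(\mathcal P)$ that lies in $\mathcal S(\mathcal D)$ is also the answer for $\mathcal S(\mathcal D)$.

Fix the algorithm's random choices and consider its $m$ queries on $\mathcal S(\mathcal P)$. Each answer is built from one fixed $D\in\mathcal P$. With probability $1-m2^{-\Omega(N)}$, all the answers lie in $\mathcal S(\mathcal D)$ and the two runs coincide. Constant advantage therefore requires $m=2^{\Omega(N)}$, and $n=O(N)$. ∎

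In the covering case, $x=\mathbf 1_h$ shows that $\mathsf{Opt}_1\ge c_h=(1-\delta)(1-\epsilon)$. This is the gap between the capped and uncapped optima mentioned in Section 1.1.

*Proof of Lemma 1.* Let $q=\lceil2/\epsilon\rceil$.

(a) A Label Cover instance is a bipartite graph $(U,W,F)$, regular on each side, with maps $\pi_{uw}:\Sigma\to\Sigma'$ on its edges. Labels $a$ for $u$ and $b$ for $w$ satisfy the edge $uw$ if $\pi_{uw}(a)=b$. For every $\sigma>0$ there are constant alphabets for which it is NP-hard to distinguish satisfiable instances from those in which at most a $\sigma$ fraction of the edges can be satisfied [ALMSS98, R98, F98]. Take $\sigma=q^{-3}$.

Replace each vertex of $U$ by $q|W|$ copies. This preserves regularity and the optimal fraction. Identify the new left side with $[N]$. Then $q|W|$ divides $N$, and $N\ge1/\epsilon$.

Create a slot of capacity $N/(q|W|)$ for each $(w,b)\in W\times\Sigma'$, and one spare slot of capacity $N/q$. The pair $(u,a)$ may use the spare slot, or any slot $(w,\pi_{uw}(a))$ with $uw\in F$. Let $\mathcal D$ consist of the subsets of $\Lambda$ that can be assigned to slots within the capacities. This is a transversal matroid.

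If the instance is satisfiable, let $A$ be the left half of a satisfying labeling. Its pairs can use only the spare slot and one slot for each $w$. Hence $|A\cap D|\le2N/q\le\epsilon N$ for every $D\in\mathcal D$.

Now suppose some partial labeling is not in $\mathcal D$. By Hall's theorem it has a subset $D'$ with

$$|D'|>\frac Nq+\frac{N}{q|W|}\sum_{w\in W}|L_w|,$$

where $L_w$ is the set of $b$ such that some pair in $D'$ may use $(w,b)$. Thus $|D'|>N/q$, and $\sum_w|L_w|<q|W|$ because $|D'|\le N$.

Let $F'$ be the set of edges whose left endpoint is labeled by $D'$. Regularity gives $|F'|>|F|/q$ and $\sum_{uw\in F}|L_w|<q|F|$. Label the left side according to $D'$, and give each $w$ a uniformly random label from $L_w$, choosing arbitrarily where these are undefined. By Cauchy–Schwarz, the expected number of satisfied edges is at least

$$\sum_{uw\in F'}\frac1{|L_w|}\ge\frac{|F'|^2}{\sum_{uw\in F'}|L_w|}>\frac{|F|}{q^3}.$$

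So if at most a $q^{-3}$ fraction can be satisfied, $\mathcal D$ is covering.

(b) Take $\Sigma=[q]$ and a uniformly random full labeling $A$. Let $\mathcal D=\{D\in\mathcal P:|D\cap A|\le2N/q\}$. For fixed $D$, the size $|D\cap A|$ is binomial with mean at most $N/q$. The Chernoff bound gives $\Pr[D\notin\mathcal D]\le\exp(-N/(3q))$. ∎

### 3.2 A matching approximation algorithm

**Theorem 3.** *Given the oracle, $\delta\in[0,1]$ and $\epsilon>0$, one can find a strategy with incentives at most $\delta$ and payoff at least $\mathsf{Opt}_\delta-(1-\delta)/2-\epsilon$. The running time is polynomial in the input size and $\log(1/\epsilon)$.*

The idea is to guess the element $e$ of least $\gamma_e$ outside the follower's equilibrium set. All tax that the follower avoids must lie on elements at least as expensive as $e$. Writing $d_e=d(\mathbf 1_e)$, this leads to the program

$$\begin{aligned}\max_{x\in\Delta(E),\ \eta\in\mathbb R}\quad&1-\delta-\eta-\gamma\cdot x\\ \text{subject to}\quad&d(x)\ge d_e+1-\delta-\eta,\\ &x(\{f:\gamma_f\ge\gamma_e\})\ge\eta.\end{aligned}\tag{LP$_e$}$$

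To round a solution, we remove $2\eta$ units of tax and place them on a single element. The follower may then avoid some of the remaining tax. However, if the follower avoids a cheap element, that element is a cheap place for the removed tax. The next lemma chooses the removal rates so that these two effects cancel.

**Lemma 4.** *Let $x\in\Delta(E)$, $\eta>0$ and $\Gamma\ge0$ satisfy $x(\{f:\gamma_f\ge\Gamma\})\ge\eta$ and $(1+\Gamma)\eta<(1-\delta)/2$. In time polynomial in the input size and $\log(1/\epsilon)$, one can find a vector $0\le r\le x$ with $r(E)=2\eta$ and a number $\alpha\ge\delta+2\eta\Gamma$ such that*

$$\eta(x_f-r_f)\le\big(\alpha-2\eta\min(\gamma_f,\Gamma)\big)\,r_f\quad\text{for all }f\in E, \tag{3}$$

$$\alpha\le\frac{1+\delta}2-\eta+\gamma\cdot r+\epsilon. \tag{4}$$

*Proof.* Choose $0\le y\le x$ with $y(E)=\eta$, supported on $\{f:\gamma_f\ge\Gamma\}$. For $\tau\ge0$ define

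$$\alpha(\tau)=\delta+2\eta(\Gamma+\tau),\qquad b_f(\tau)=\frac{\alpha(\tau)}\eta-2\min(\gamma_f,\Gamma),\qquad r^\tau_f=\frac{y_f}{1+2\tau}+\frac{x_f-y_f}{1+b_f(\tau)}.$$

We have $b_f(\tau)\ge\delta/\eta+2\tau$, with equality on the support of $y$. Hence $0\le r^\tau\le x$, each coordinate is nonincreasing in $\tau$, and

$$(1+b_f(\tau))\,r_f^\tau=x_f+\frac\delta\eta\cdot\frac{y_f}{1+2\tau}.$$

In particular,

$$(1+b_f(\tau))\,r^\tau_f\ge x_f\qquad\text{and}\qquad\sum_f(1+b_f(\tau))\,r_f^\tau\le1+\delta. \tag{5}$$

At $\tau=0$ we have $x_f-r^0_f=b_f(0)(r^0_f-y_f)$ and $r^0\ge y$. Summing over $f$ gives

$$1-r^0(E)\le(\delta/\eta+2\Gamma)\,(r^0(E)-\eta).$$

If $r^0(E)\le2\eta$, this yields $1-2\eta\le\delta+2\Gamma\eta$, contrary to the hypothesis. So $r^0(E)>2\eta$. At $\tau=1/(4\eta)$ we have $r^\tau(E)\le1/(1+2\tau)<2\eta$.

Bisection therefore finds $\tau_1<\tau_2\le\tau_1+\epsilon$ with $r^{\tau_1}(E)\ge2\eta\ge r^{\tau_2}(E)$. Let $r$ be a convex combination of $r^{\tau_1}$ and $r^{\tau_2}$ with $r(E)=2\eta$, and let $\alpha=\alpha(\tau_2)$.

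Since $r\ge r^{\tau_2}$, the first part of (5) gives (3). Since $b_f(\tau_1)\le b_f(\tau_2)$, the second part, applied at both endpoints, gives

$$1+\delta\ge\sum_f(1+b_f(\tau_1))\,r_f\ge2\eta+2\alpha(\tau_1)-2\gamma\cdot r.$$

Finally, $\alpha\le\alpha(\tau_1)+2\eta\epsilon\le\alpha(\tau_1)+\epsilon$, which proves (4). ∎

*Proof of Theorem 3.* The algorithm builds the $\delta$-feasible pairs described below and returns one of largest value. Let $(x^*,S^*)$ be an optimal pair.

First, query the oracle with all weights $-1$ to learn whether $E\in\mathcal S$. If so, maximize $d(x)-\ell(E)-\gamma\cdot x$ over $x\in\Delta(E)$ subject to $d(x)\ge\ell(E)+1-\delta$. This is a linear program, and it solves the case $S^*=E$ exactly.

Otherwise, let $e$ minimize $\gamma_e$ over $E\setminus S^*$, and put $\eta^*=1-\delta-d(x^*)+\ell(S^*)$. Then $(x^*,\eta^*)$ has objective value $\mathsf{Opt}_\delta$ in (LP$_e$). It satisfies the first constraint because $d_e\le\ell(S^*)$. It satisfies the second because $\delta$-feasibility says $x^*(S^*)\le1-\eta^*$.

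The algorithm solves (LP$_e$) for every $e$. It remains to turn a solution $(x,\eta)$ of objective value $v$ into a $\delta$-feasible pair of value at least $v-(1-\delta)/2-\epsilon$. Let $\Gamma=\gamma_e$, and let $R$ be a best response to $\mathbf 1_e$. Then $\ell(R)+1_{e\in R}=d_e$.

Two cases need no rounding:

- If $v\le(1-\delta)/2$, use Observation 1(b).
- If $\eta\le0$, use $(x,R)$. Here $\mathsf{cost}_x(R)\le d_e+1\le d(x)+\delta$, and the value is at least $d(x)-d_e-\gamma\cdot x\ge v$.

In the remaining case, $\eta>0$ and $(1+\Gamma)\eta\le\eta+\gamma\cdot x<(1-\delta)/2$. Take $r$ and $\alpha$ from Lemma 4, and set

$$z=x-r,\qquad x^f=z+2\eta\mathbf 1_f\in\Delta(E)\quad\text{for }f\in E.$$

By (4),

$$1-2\eta-\gamma\cdot z-\alpha\ \ge\ \frac{1-\delta}2-\eta-\gamma\cdot x-\epsilon\ =\ v-\frac{1-\delta}2-\epsilon. \tag{6}$$

So it suffices to attain the left side of (6). Call an element $f$ *open* if $d(x^f)\le d_e+1-\delta-2\eta$.

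*Case 1: $e$ is not open.* Since $2\eta<1$, we have $\mathsf{cost}_{x^e}(R)\le d_e+z(E)=d_e+1-2\eta$. Hence $(x^e,R)$ is $\delta$-feasible. Its value is at least

$$1-\delta-2\eta-\gamma\cdot z-2\eta\Gamma\ \ge\ 1-2\eta-\gamma\cdot z-\alpha.$$

*Case 2: $e$ is open.* Let $f$ be an open element of least $\gamma_f$, so that $\gamma_f\le\Gamma$. Let $T$ be a best response to $x^f$. The first constraint of (LP$_e$) gives

$$r(T)-2\eta\,1_{f\in T}=\mathsf{cost}_x(T)-\mathsf{cost}_{x^f}(T)\ge d(x)-d(x^f)\ge\eta.$$

As $r(E)=2\eta$, it follows that $f\notin T$ and $r(E\setminus T)\le\eta$.

For any $f'\notin T$, the set $T$ has the same cost under $x^{f'}$ as under $x^f$. So $f'$ is open, and $\gamma_{f'}\ge\gamma_f$. Summing (3) over $E\setminus T$, and using $\alpha\ge2\eta\gamma_f$, we get

$$z(E\setminus T)\le\alpha-2\eta\gamma_f.$$

The pair $(x^f,T)$ needs no incentive, and its value is

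$$z(T)-\gamma\cdot z-2\eta\gamma_f\ \ge\ 1-2\eta-\gamma\cdot z-\alpha. \qquad ∎$$

## 4 Taxation Games

The reduction in Theorem 2 uses elements that cost the leader $1/\epsilon$ to tax. We now consider *Taxation Games*, in which $\gamma=0$, and show that their threshold is the function $g$ defined in (2).

Some values of $g$ are easy to compute. Since $k(1-\rho^{1/k})$ increases to $\ln(1/\rho)$, we have $g(0)=\max_\rho\rho\ln(1/\rho)=1/\mathrm e$. With $u=\rho^{1/k}$, the expression in (2) is $ku\,(u^{k-1}(1-u)-\delta)$. Taking $k=1$ gives $g(\delta)\ge(1-\delta)^2/4$. Equality holds for $\delta\ge1/4$, because the terms with $k\ge2$ are then nonpositive.

We first give a game in which the cap costs the leader almost $g(\delta)$.

**Example 4.1.** Fix $\delta<1$ and a rational $0<\epsilon<g(\delta)/2$. Choose $k$ and a rational $u\in(0,1)$ such that

$$\rho=u^k\qquad\text{and}\qquad s=\rho-(\rho+\delta)u$$

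satisfy $ks\ge g(\delta)-\epsilon$. Put $w=\rho+ks$.

Let $\Omega=[Q]^k$, where $uQ$ is an integer. For $0\le j\le k$, a *box of level $j$* is a set $P_1\times\dots\times P_j\times[Q]^{k-j}$ with every $|P_i|=uQ$. Let $K$ be a set of $M>k/((1-u)\epsilon)$ *tokens*.

The ground set is $\Omega\cup K$. Each token has $\ell_e=s$, and each point of $\Omega$ has $\ell_e=0$. The follower chooses a box together with as many tokens as its level. Since $M>k$, the whole ground set is not an action.

*Uncapped incentives earn at least $w$.* Under the uniform tax on $\Omega$, an action of level $j$ costs $js+u^j$. Since $s\le u^k(1-u)$, these costs decrease from $1$ to $w$ as $j$ goes from $0$ to $k$. Paying $1-w$ on the action $\Omega$ thus earns $w$.

*Capped incentives earn at most $\rho+\epsilon$.* We show this for every $x\ge0$ of total mass at most $1$. Let $(x,B\cup J)$ be $\delta$-feasible, where $B$ is a box of level $j$ and $J\subseteq K$. Its value is $v=d(x)-js$. Choosing the least taxed tokens shows that

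$$d(x)\le is+x(B')+k/M\quad\text{for every box }B'\text{ of level }i.$$

If $j=k$, averaging over all boxes of level $k$ gives $v\le\rho+k/M$.

If $j<k$, averaging over the boxes of level $j+1$ inside $B$ gives $v\le s+u\,x(B)+k/M$. Feasibility gives $x(B)\le v+\delta$. Together these yield

$$(1-u)v\le s+u\delta+k/M=(1-u)\rho+k/M.$$

In both cases $v\le\rho+\epsilon$. Hence $\mathsf{Opt}_1-\mathsf{Opt}_\delta\ge g(\delta)-2\epsilon$. ∎

Combining the example with Lemma 1 turns this gap into hardness. The result holds even if the algorithm may use incentives while its benchmark may not.

**Theorem 5.** *Fix a rational $\delta\in[0,1)$ and $\epsilon>0$. There is a constant $\theta$ such that it is NP-hard to distinguish $\mathsf{Opt}_\delta\le\theta$ from $\mathsf{Opt}_0\ge\theta+g(\delta)-\epsilon$, on a class of Taxation Games whose oracle runs in polynomial time. With oracle access alone, distinguishing these cases with probability $2/3$ takes $2^{\Omega(n)}$ queries.*

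*Proof.* We use the parameters of Example 4.1 and obtain a gap of $g(\delta)-4\epsilon$, which suffices. Take an instance $\mathcal D$ of Uncovered Labeling with $N\ge1/\epsilon$. Let $N'=\lceil(1-w+\epsilon)N\rceil$, which is at most $N$ because $w>\epsilon$.

The ground set is $(\Omega\times\Lambda)\cup K$. Tokens have $\ell_e=s$, and all other elements have $\ell_e=0$. The follower has two kinds of actions:

- *Ordinary:* $(B\times(\Lambda\setminus D))\cup J$, where $B\cup J$ is an action of the example and $D\in\mathcal D$.
- *Special:* $\Omega\times(\Lambda\setminus D)$, where $D\in\mathcal P$ and $|D|\le N'$.

There are constantly many choices of $B\cup J$. The oracle therefore needs constantly many optimizations over $\mathcal D$, and one greedy computation for the special actions.

*Suppose $\mathcal D$ is covering.* Then every action is ordinary. Take a $\delta$-feasible pair with tax $x$ and action $(B\times(\Lambda\setminus D))\cup J$. Define a tax $x'$ in the example by $x'_\omega=x(\{\omega\}\times(\Lambda\setminus D))$ for $\omega\in\Omega$, and $x'=x$ on $K$.

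Each action of the example has the same cost under $x'$ as the corresponding ordinary action with this $D$ has under $x$. So the example's minimum cost is at least $d(x)$. It follows that $(x',B\cup J)$ is $\delta$-feasible in the example, with value at least that of the original pair. Hence $\mathsf{Opt}_\delta\le\theta:=\rho+\epsilon$.

*Suppose $\mathcal D$ is $\epsilon$-avoidable,* with witness $A$. Let $x$ be uniform on $\Omega\times A$. An ordinary action of level $j$ costs at least $js+u^j(1-\epsilon)\ge w-\epsilon$. The cheapest special action costs $1-N'/N$, which lies in $[w-2\epsilon,\,w-\epsilon]$. It is therefore a best response, and its whole cost is tax. Thus

$$\mathsf{Opt}_0\ge w-2\epsilon\ge\theta+g(\delta)-4\epsilon.$$

Lemma 1(a) gives NP-hardness. The family of actions is monotone in $\mathcal D$, each action is built from a single $D$, and $n=O(N)$. So the query argument of Theorem 2 applies unchanged. ∎

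The next theorem shows that neither the example nor the lower bound can be improved.

**Theorem 6.** *Given a Taxation Game with its oracle, $\delta\in[0,1]$ and $\epsilon>0$, one can find a strategy with incentives at most $\delta$ and payoff at least $\mathsf{Opt}_\delta-g(\delta)-\epsilon$, in time polynomial in the input size and $1/\epsilon$. Moreover, if $E\notin\mathcal S$, then $\mathsf{Opt}_1-\mathsf{Opt}_\delta\le g(\delta)$.*

*Proof.* Compute $x\in\Delta(E)$ maximizing $d(x)$, and let $m=\lceil1/\epsilon\rceil$. For a fixed $e\in E$, define

$$x^t=tx+(1-t)\mathbf 1_e,\qquad\varphi(t)=d(x^t)-d(\mathbf 1_e).$$

We will find a $\delta$-feasible pair of value at least $\varphi(1)-g(\delta)-1/m$.

This suffices. Any pair $(x^*,S^*)$ with $e\notin S^*$ has value $d(x^*)-\ell(S^*)\le\varphi(1)$, whatever incentive it needs. We try every $e$, and handle $S^*=E$ exactly as in Theorem 3. When $E\notin\mathcal S$, applying the same comparison to an optimal uncapped pair and letting $m\to\infty$ gives the last statement.

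For $0\le j\le m$, let $t_j=j/m$ and let $T_j$ be a best response to $x^{t_j}$. Write

$$\mathsf{cost}_{x^t}(T_j)-d(\mathbf 1_e)=a_j+p_jt.$$

This line lies above the concave function $\varphi$ and touches it at $t_j$. We have $a_0=0$ and $1\ge p_0\ge\dots\ge p_m$. Since $a_j\ge\ell(T_j)-d(\mathbf 1_e)$,

$$\mathsf{reg}(x^t,T_j)=a_j+p_jt-\varphi(t),\qquad\mathsf{val}(x^t,T_j)\ge\varphi(t)-a_j. \tag{7}$$

The algorithm takes the best $\delta$-feasible pair of the form $(x^{t_j},T_i)$. Let $\rho$ be its value plus $1/m$. The pair $(x^0,T_0)$ shows that $\rho>0$. We must prove that $\varphi(1)\le\rho+g(\delta)$.

If $p_0\le\rho$, then $\varphi(1)\le p_0\le\rho$. Otherwise, start at $i=0$ and repeat the following step, maintaining $p_i>\rho$.

If $(x^1,T_i)$ is $\delta$-feasible, then (7) gives $\varphi(1)\le\rho+a_i$, and we stop. If not, let $j>i$ be the first index for which $(x^{t_j},T_i)$ is not $\delta$-feasible. Feasibility at $t_{j-1}$ and (7) give $\rho-1/m\ge p_it_{j-1}-\delta$. Combining this with infeasibility at $t_j$, we obtain

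$$t_j\le\frac{\rho+\delta}{p_i}\qquad\text{and}\qquad\varphi(t_j)<a_i+p_it_j-\delta.$$

Move to the line through $(t_j,\varphi(t_j))$ with slope $p=\max(p_j,\rho)\le p_i$. Its intercept $a$ satisfies

$$a-a_i\le(p_i-p)t_j-\delta\le\rho-(\rho+\delta)\frac p{p_i}. \tag{8}$$

If $p_j>\rho$, this is the line of $T_j$, and we continue from $j$. Otherwise $\varphi(1)\le\varphi(t_j)+\rho(1-t_j)=\rho+a$, and we stop.

Suppose the process makes $k$ moves, through slopes $1\ge\beta_0\ge\dots\ge\beta_k\ge\rho$. Under either stopping rule, $\varphi(1)-\rho$ is at most the final intercept. This intercept is $0$ if $k=0$. For $k\ge1$, summing (8) and applying the AM–GM inequality gives

$$\varphi(1)-\rho\le k\rho-(\rho+\delta)\sum_{i=1}^k\frac{\beta_i}{\beta_{i-1}}\le k\left(\rho-(\rho+\delta)\rho^{1/k}\right)\le g(\delta).\qquad ∎$$

## A Fractional Tax Exposure

Theorems 3 and 6 use the fact that the follower either takes an element or avoids it entirely. Suppose instead that an action has a private reward and an exposure vector $a\in[0,1]^E$, and pays tax $a\cdot x$. We show that the trivial additive error of $1$ is then optimal without incentives, even when $C=0$.

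**Observation 2.** *Fix $\zeta\in(0,1/2)$. In fractional games with $C=0$ and $\delta=0$, it is NP-hard to distinguish equilibrium payoff at most $\zeta$ from payoff at least $1-\zeta$, even when best responses can be computed in polynomial time.*

*Proof.* We may assume $\zeta$ is rational. Apply Lemma 1(a) with $\epsilon=1/3$, and let $E=\Lambda$. The actions are $(0,D)$ for $D\in\mathcal D$ and $(1,D)$ for $D\in\mathcal P$. Action $(b,D)$ has exposure $a_e=(1-\zeta)b+\zeta1_{e\notin D}$ and reward $(1-3\zeta/2)b$. Its net cost to the follower is

$$\zeta\big(b/2+x(\Lambda\setminus D)\big).$$

If $\mathcal D$ is covering, the follower always chooses $b=0$, and the leader earns at most $\zeta$.

If $\mathcal D$ is $1/3$-avoidable with witness $A$, let $x$ be uniform on $A$. Every action with $b=0$ costs at least $2\zeta/3$. So $(1,A)$, which costs $\zeta/2$, is a best response, and it pays the leader $1-\zeta$. ∎
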